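# A short convergence proof for policy gradient optimization of smooth risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the non-asymptotic bound of Vijayan and Prashanth for policy gradient optimization of a smooth risk measure. The proof covers their on-policy and off-policy algorithms, with the same assumptions and constants, for every choice of the parameters. It completes a square along each sampled direction, after which only the error of one scalar difference quotient needs to be estimated. It uses no smoothed objective, no concentration inequality, and no bound on the bias, variance or second moment of the gradient estimator. The argument also gives a sharper bound, which shows that one direction per iteration is enough.

## 1 Introduction

In risk-sensitive reinforcement learning (RL), a policy is judged by a functional of its return distribution, such as a mean-variance risk measure (MVRM) or a distortion risk measure (DRM). Policy gradient methods optimize such a functional by stochastic ascent over a parameterized family of policies; see Prashanth and Fu (2022). When only risk estimates are available, the ascent direction can be formed from finite differences along random directions; see Prashanth and Bhatnagar (2025).

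Vijayan and Prashanth (2022), cited below as [VP], study two smoothed functional (SF) algorithms of this kind. They assume that the risk measure is Lipschitz and smooth, and that $m$ episodes estimate it with mean-square error (MSE) $O(1/m)$. Their main theorem bounds the expected squared gradient norm after $N$ iterations by $O(1/\sqrt N)$.

In this paper, we derive that theorem from two observations.

1. If the step-size is small, the gain in one iteration is at least a multiple of the average, over the sampled directions, of
$$2D\widehat D-\widehat D^2=D^2-(\widehat D-D)^2 .$$
Here $D$ is the true directional derivative and $\widehat D$ is the measured one. The first square averages to the squared gradient norm divided by the dimension. The second is bounded directly by the assumptions.
2. If the step-size is not small, the claimed bound is at least the squared Lipschitz constant, so it holds at every point.

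**Related work.** The proof in [VP] passes through seven lemmas on the gradient estimator and its concentration. These import three results: the gradient formula for a ball-smoothed function (Flaxman et al., 2005), a bound on the smoothing bias (Gao et al., 2018), and a vector Azuma-Hoeffding inequality (Hayes, 2005). Our proof uses none of them. It shares with [VP] only the standard Taylor inequality and the telescoping argument for a random iterate (cf. Ghadimi and Lan, 2013).

In Bhavsar and Prashanth (2020) and Ajalloeian and Stich (2020), the authors analyze abstract biased gradient oracles. To apply their results, one must first bound both the bias and the variance of the vector estimator. In Akhavan et al. (2023), the authors prove such bounds for spherical perturbations, with noise that is conditionally independent of the direction. In contrast, we need one scalar estimate and allow the noise to depend on the direction.

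The closest argument is that of Kozak et al. (2021, Lemma 4.1, Proposition 4.3 and Remark 4.6). They compare finite differences with directional derivatives and obtain a pathwise descent inequality by an expansion and Young's inequality. Their setting has exact function values, orthogonal directions and a restricted step-size. Rando et al. (2022) extend it to smooth stochastic objectives evaluated with a common sample. For a single direction, our inequality (8) is essentially that of Kozak et al., with the error term left unevaluated. Completing the square is also a known device, used in vector form by Li et al. (2021, Lemma 2).

We claim no novelty for these ingredients. What we add is that convexity can replace orthogonality, that the resulting inequality absorbs arbitrary errors of bounded mean square, and that large step-sizes need no analysis. Together these give the full theorem of [VP].

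Sections 2 and 3 recall the problem and the algorithms. Section 4 states the bounds, whose entire proof is in Appendix A. Section 5 applies them to DRM and MVRM, and Section 6 concludes.

## 2 Preliminaries

We use the setting of [VP]. A Markov decision process has finitely many states and actions and a fixed initial state, and its episodes have random length $T\le M_e$. Under the policy $\pi_\theta$, $\theta\in\mathbb R^d$, the discounted return is
$$R^\theta=\sum_{t=0}^{T-1}\gamma^t r(S_t,A_t,S_{t+1}).$$
Let $M_r$ bound the absolute return of every episode. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm.

The next two assumptions are needed only in Section 5.

**(A1)** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

**(A2)** In the off-policy setting, the behavior policy satisfies $b(a|s)>0$ for all $s,a$.

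Under (A2), the importance ratio $\psi^\theta=\prod_{t<T}\pi_\theta(A_t|S_t)/b(A_t|S_t)$ is at most a constant $M_s$. In the on-policy setting we put $\psi^\theta=M_s=1$.

The objective $\rho(\theta)$ is a risk measure of $R^\theta$, to be maximized. Throughout, $\rho^*=\sup_\theta\rho(\theta)$ is finite.

## 3 Policy gradient template

Let $\hat\rho_m(\theta)$ be an estimate of $\rho(\theta)$ formed from $m$ episodes. Fix $\theta_0\in\mathbb R^d$, a step-size $\alpha>0$, a perturbation size $\mu>0$, and positive integers $m,n,N$.

**Algorithm 1 (OnP-SF/OffP-SF, from [VP]).** For $k=0,\dots,N-1$:

1. Draw $v_{k,1},\dots,v_{k,n}$ uniformly from the unit sphere of $\mathbb R^d$, independently of each other and of the past.
2. Simulate new episodes. OnP-SF simulates $m$ episodes from each policy $\pi_{\theta_k\pm\mu v_{k,i}}$. OffP-SF simulates $m$ episodes from $b$ and shares them among the $2n$ risk estimates of this iteration.
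3. Compute
$$\widehat D_{k,i}=\frac{\hat\rho_m(\theta_k+\mu v_{k,i})-\hat\rho_m(\theta_k-\mu v_{k,i})}{2\mu},\qquad i=1,\dots,n. \tag{1}$$
4. Update
$$\theta_{k+1}=\theta_k+\frac{\alpha d}{n}\sum_{i=1}^n\widehat D_{k,i}\,v_{k,i}. \tag{2}$$

Output $\theta_R$, where $R$ is uniform on $\{0,\dots,N-1\}$ and independent of the run.

Since each iteration uses new episodes, an MSE bound that holds at every fixed parameter also holds at $\theta_k\pm\mu v_{k,i}$, by conditioning on $(\theta_k,v_{k,i})$. The proof in [VP] relies on the same fact.

## 4 Main results

**Definition 1 ($\epsilon$-stationary point).** We call the output $\epsilon$-stationary when $\mathbb E\|\nabla\rho(\theta_R)\|^2\le\epsilon$.

### 4.1 Bounds for OnP-SF/OffP-SF

The following are the assumptions of [VP]. They are required for all $\theta,\theta'\in\mathbb R^d$.

**(A3)** $\mathbb E|\hat\rho_m(\theta)-\rho(\theta)|^2\le C_1/m$.

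**(A4)** $|\rho(\theta)-\rho(\theta')|\le L_\rho\|\theta-\theta'\|$.

**(A5)** $\|\nabla\rho(\theta)-\nabla\rho(\theta')\|\le L_{\rho'}\|\theta-\theta'\|$.

**Proposition 1 (OnP-SF/OffP-SF).** *Assume (A3)-(A5). If $\alpha dL_{\rho'}\le1$, then*
$$\mathbb E\|\nabla\rho(\theta_R)\|^2\le\frac{2(\rho^*-\rho(\theta_0))}{N\alpha}+\frac{3dC_1}{2\mu^2m}+\frac{3d\mu^2L_{\rho'}^2}{4}. \tag{3}$$
*For every $\alpha>0$,*
$$\begin{aligned}\mathbb E\|\nabla\rho(\theta_R)\|^2\le{}&\frac{2(\rho^*-\rho(\theta_0))}{N\alpha}+L_{\rho'}\alpha\left(\frac{3d^2C_1}{2\mu^2m}+3d^2L_\rho^2\right)\\&+\frac{3C_1d^2}{\mu^2m}+\frac{48e^2d^2L_\rho^2}{n}+\frac{3\mu^2d^2L_{\rho'}^2}{4},\end{aligned}\tag{4}$$
*and this remains true with the term $48e^2d^2L_\rho^2/n$ deleted.*

Inequality (4) is Proposition 1 of [VP]. Their main theorem is the following special case.

**Theorem 1 (OnP-SF/OffP-SF).** *Assume (A3)-(A5), and take $\alpha=N^{-1/2}$, $\mu=N^{-1/4}$, $n=\sqrt N$ and $m=N$. Then*
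$$\begin{aligned}\mathbb E\|\nabla\rho(\theta_R)\|^2\le{}&\frac{2(\rho^*-\rho(\theta_0))}{\sqrt N}+\frac{3d^2L_{\rho'}C_1}{2N}\\&+\frac{3d^2\left(L_\rho^2L_{\rho'}+C_1+16e^2L_\rho^2\right)}{\sqrt N}+\frac{3d^2L_{\rho'}^2}{4\sqrt N}.\end{aligned}\tag{5}$$
*The same bound holds for any other number $n\ge1$ of directions.*

**Remark 1.** A linear objective with exact measurements shows why $n$ drops out. The argument of [VP] pays for the MSE of the gradient estimate, which in this case is $(d-1)\|\nabla\rho\|^2/n$. Our argument pays only for the errors in the directional derivatives, which in this case are zero.

**Remark 2.** With $\alpha=1/(dL_{\rho'})$, $\mu=N^{-1/2}$, $n=1$ and $m=N^2$, inequality (3) becomes
$$\mathbb E\|\nabla\rho(\theta_R)\|^2\le\frac dN\left(2L_{\rho'}(\rho^*-\rho(\theta_0))+\frac32C_1+\frac34L_{\rho'}^2\right).$$
Either algorithm therefore reaches an $\epsilon$-stationary point in $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-3})$ episodes in total. The parameters of [VP] give $O(\epsilon^{-2})$ iterations, with totals of $O(\epsilon^{-5})$ episodes on-policy and $O(\epsilon^{-4})$ off-policy. Their step-size, however, does not require knowledge of $L_{\rho'}$.

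## 5 Applications

For completeness, we verify (A3)-(A5) for the two examples of [VP], following their likelihood-ratio computations. Section 4 does not depend on this material.

Put $K_1=M_eM_d$ and $K_2=M_eM_h+K_1^2$. For a function $f$ of the return, define
$$\phi_f(\theta)=\mathbb E f(R^\theta),\qquad \hat\phi_f(\theta)=\frac1m\sum_{j=1}^m f(R_j)\,\psi_j^\theta, \tag{6}$$
where $R_j$ and $\psi_j^\theta$ are the return and the importance ratio of the $j$th simulated episode. This notation covers the on-policy and off-policy settings together.

### 5.1 Distortion risk measures (DRM)

Let $g:[0,1]\to[0,1]$ be non-decreasing, with $g(0)=0$ and $g(1)=1$. Let $F_\theta(x)$ and $\widehat F_\theta(x)$ be the two quantities in (6) for $f=\mathbf 1\{\cdot\le x\}$. The DRM is
$$\rho_g(\theta)=-M_r+\int_{-M_r}^{M_r}g(1-F_\theta(x))\,dx .$$
Its estimate $\hat\rho_g(\theta)$ is obtained by replacing $F_\theta$ with $\min\{\widehat F_\theta,1\}$.

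**(A6)** $g\in C^2[0,1]$, with $|g'|\le M_{g'}$ and $|g''|\le M_{g''}$.

**Corollary 1 (DRM).** *Under (A1), (A2) and (A6), Proposition 1 and Theorem 1 hold for $\rho_g$ with*
$$C_1=4M_r^2M_{g'}^2M_s,\qquad L_\rho=2M_rM_{g'}K_1,\qquad L_{\rho'}=2M_r(M_{g'}K_2+M_{g''}K_1^2).$$

### 5.2 Mean-variance risk measure (MVRM)

Let $J,\hat J$ and $Q,\widehat Q$ be the quantities in (6) for $f(x)=x$ and $f(x)=x^2$, respectively. Let $\bar J$ be the projection of $\hat J$ onto $[-M_r,M_r]$. For $\lambda\ge0$, the MVRM and its estimate are
$$\rho_\lambda=J-\lambda(Q-J^2),\qquad \hat\rho_\lambda=\bar J-\lambda(\widehat Q-\bar J^2).$$

**Corollary 2 (MVRM).** *Put $M_\lambda=M_r+3\lambda M_r^2$. Under (A1) and (A2), Proposition 1 and Theorem 1 hold for $\rho_\lambda$ with*
$$C_1=M_\lambda^2M_s,\qquad L_\rho=M_\lambda K_1,\qquad L_{\rho'}=M_\lambda K_2+2\lambda M_r^2K_1^2 .$$

**Remark 3.** This estimator differs from that of [VP], whose off-policy version uses the sample variance of the products $R_j\psi_j^\theta$. That version need not satisfy (A3). If every return equals $1$, the true variance is zero, whereas the sample variance converges to $\operatorname{Var}(\psi^\theta)$, which is positive whenever $\pi_\theta$ and $b$ induce different episode distributions. Their main theorem is unaffected, since it takes (A3) as a hypothesis.

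## 6 Conclusions

We derived the main theorem of [VP] by completing a square along each sampled direction. The proof needs only that the directions are unit vectors with second-moment matrix $I/d$ given the past. It therefore applies unchanged to random coordinate directions, to normalized random signs, and to directions that are dependent within an iteration. We have not addressed whether the episode count in Remark 2 is optimal under (A3)-(A5).

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.

N. Bhavsar and Prashanth L. A. Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440, 2020.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, pages 385–394, 2005.

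X. Gao, B. Jiang, and S. Zhang. On the information-adaptive variants of the ADMM: an iteration complexity perspective. *Journal of Scientific Computing*, 76, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

T. P. Hayes. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.

D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021. arXiv:2008.10898.

Prashanth L. A. and S. Bhatnagar. Gradient-based algorithms for zeroth-order optimization. *Foundations and Trends in Optimization*, 8(1–3), 2025.

Prashanth L. A. and M. C. Fu. Risk-sensitive reinforcement learning via policy gradient search. *Foundations and Trends in Machine Learning*, 15(5), 2022.

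M. Rando, C. Molinari, S. Villa, and L. Rosasco. Stochastic zeroth order descent with structured directions. arXiv:2206.05124, 2022.

[VP] N. Vijayan and Prashanth L. A. A policy gradient approach for optimization of smooth risk measures. arXiv:2202.11046, first posted 2022. We refer to the corrected and extended version of the UAI 2023 paper.

## Appendix A. Results for the policy gradient template

### A.1 Proof of Proposition 1

Suppose first that $\alpha dL_{\rho'}>1$. By (A4), every $\theta$ satisfies $\|\nabla\rho(\theta)\|^2\le L_\rho^2\le3L_{\rho'}\alpha d^2L_\rho^2$. The last quantity is one of the nonnegative terms in (4), so (4) holds.

Now let $\alpha dL_{\rho'}\le1$. Since $d\ge1$, it suffices to prove (3). By (A5), for all $\theta,h\in\mathbb R^d$,
$$|\rho(\theta+h)-\rho(\theta)-\langle\nabla\rho(\theta),h\rangle|=\left|\int_0^1\langle\nabla\rho(\theta+th)-\nabla\rho(\theta),h\rangle\,dt\right|\le\frac{L_{\rho'}}2\|h\|^2. \tag{7}$$

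Put $D_{k,i}=\langle\nabla\rho(\theta_k),v_{k,i}\rangle$ and $h=\theta_{k+1}-\theta_k$. By (2), convexity of $\|\cdot\|^2$ and the step-size condition,
$$\langle\nabla\rho(\theta_k),h\rangle=\frac{\alpha d}n\sum_iD_{k,i}\widehat D_{k,i},\qquad L_{\rho'}\|h\|^2\le\frac{L_{\rho'}\alpha^2d^2}{n}\sum_i\widehat D_{k,i}^2\le\frac{\alpha d}n\sum_i\widehat D_{k,i}^2 .$$
Inserting these in (7) and completing the square gives, on every sample path,
$$\rho(\theta_{k+1})-\rho(\theta_k)\ge\frac{\alpha d}{2n}\sum_i\left(D_{k,i}^2-(\widehat D_{k,i}-D_{k,i})^2\right). \tag{8}$$
Sum over $k$, use $\rho(\theta_N)\le\rho^*$, and multiply by $2/(N\alpha)$ to obtain
$$\frac d{Nn}\sum_{k,i}D_{k,i}^2\le\frac{2(\rho^*-\rho(\theta_0))}{N\alpha}+\frac d{Nn}\sum_{k,i}(\widehat D_{k,i}-D_{k,i})^2. \tag{9}$$

We now take expectations in (9). By rotational symmetry, $\mathbb E[v_{k,i}v_{k,i}^\top]$ is a multiple of the identity. Its trace is $1$, so it equals $I/d$. Since $v_{k,i}$ is independent of $\theta_k$, we get $d\,\mathbb ED_{k,i}^2=\mathbb E\|\nabla\rho(\theta_k)\|^2$. The left side of (9) therefore has expectation $\mathbb E\|\nabla\rho(\theta_R)\|^2$.

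For the right side, let $\xi_\pm$ be the errors $\hat\rho_m-\rho$ at the points $\theta_k\pm\mu v_{k,i}$. Applying (7) with $h=\pm\mu v_{k,i}$ in (1) gives
$$|\widehat D_{k,i}-D_{k,i}|\le\frac{|\xi_+|}{2\mu}+\frac{|\xi_-|}{2\mu}+\frac{\mu L_{\rho'}}2 .$$
By (A3), $\mathbb E\xi_\pm^2\le C_1/m$. Using $(x+y+z)^2\le3(x^2+y^2+z^2)$, we find
$$\mathbb E(\widehat D_{k,i}-D_{k,i})^2\le\frac{3C_1}{2\mu^2m}+\frac{3\mu^2L_{\rho'}^2}4 .$$
This proves (3). Neither case used the term $48e^2d^2L_\rho^2/n$. ∎

### A.2 Proof of Theorem 1

Substituting $\alpha=\mu^2=1/n=1/(\mu^2m)=N^{-1/2}$ in (4) gives (5). Since (4) holds without its term in $n$, the same bound is valid for every $n\ge1$. ∎

## Appendix B. Results for the applications

**Lemma 1.** *Assume (A1) and (A2). If $|f|\le B$ on $[-M_r,M_r]$, then*
$$\|\nabla\phi_f\|\le BK_1,\qquad\|\nabla^2\phi_f\|\le BK_2,\qquad\mathbb E|\hat\phi_f-\phi_f|^2\le B^2M_s/m .$$

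*Proof.* There are finitely many episodes $\omega$. Each has probability $P_\theta(\omega)=c(\omega)e^{\ell_\theta(\omega)}$, where $\ell_\theta=\sum_{t<T}\log\pi_\theta(A_t|S_t)$ and $c$ does not depend on $\theta$. Hence
$$\nabla P_\theta=P_\theta\nabla\ell_\theta,\qquad\nabla^2P_\theta=P_\theta\left(\nabla^2\ell_\theta+\nabla\ell_\theta\nabla\ell_\theta^\top\right).$$
By (A1), these have norms at most $K_1P_\theta$ and $K_2P_\theta$. Multiplying by $f$ and summing over episodes gives the first two bounds.

The summands in (6) are i.i.d. with mean $\phi_f$. Their second moment is at most $B^2M_s\,\mathbb E\psi^\theta=B^2M_s$, which gives the third bound. ∎

### B.1 Proof of Corollary 1

The returns lie in a finite set that does not depend on $\theta$. The integral defining $\rho_g$ is thus a finite sum, and we may differentiate under it. The integrand has gradient $-g'\nabla F_\theta$ and Hessian $g''\nabla F_\theta\nabla F_\theta^\top-g'\nabla^2F_\theta$, with $g'$ and $g''$ evaluated at $1-F_\theta(x)$. Lemma 1 with $B=1$ now gives (A4) and (A5).

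Truncation at $1$ cannot increase the distance to $F_\theta(x)\in[0,1]$. By the Cauchy-Schwarz inequality and Lemma 1,
$$\mathbb E|\hat\rho_g-\rho_g|^2\le2M_rM_{g'}^2\int_{-M_r}^{M_r}\mathbb E|\widehat F_\theta(x)-F_\theta(x)|^2\,dx\le\frac{4M_r^2M_{g'}^2M_s}m ,$$
which is (A3). Finally, $\rho_g\le M_r$, so its supremum is finite. ∎

### B.2 Proof of Corollary 2

We have
$$\nabla\rho_\lambda=(1+2\lambda J)\nabla J-\lambda\nabla Q,\qquad\nabla^2\rho_\lambda=(1+2\lambda J)\nabla^2J+2\lambda\nabla J\nabla J^\top-\lambda\nabla^2Q .$$
Lemma 1, with $B=M_r$ for $J$ and $B=M_r^2$ for $Q$, gives (A4) and (A5).

Since $|\bar J-J|\le|\hat J-J|$ and $|\bar J+J|\le2M_r$,
$$|\hat\rho_\lambda-\rho_\lambda|\le(1+2\lambda M_r)|\hat J-J|+\lambda|\widehat Q-Q| .$$
By Lemma 1 and the triangle inequality in $L^2$, the root-mean-square error is at most $M_\lambda\sqrt{M_s/m}$, which gives (A3). Finally, $\rho_\lambda\le M_r$, so its supremum is finite. ∎
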